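# Two Thirds per Trajectory: The Oracle Complexity of Convex Optimization with Exact Hamiltonian Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) showed that averaging one long Hamiltonian trajectory contracts the optimality gap of a convex function by a factor close to 2/3. We prove that no other use of the trajectories does better in the worst case. After $K$ rounds of exact trajectories of any prescribed finite length, an algorithm can be left with a fraction $(2/3)^K$ of its initial gap, up to an arbitrarily small error, even on a strongly convex function. Starting points, velocities and the output rule are arbitrary. The bound holds for randomized parallel algorithms on $\ell^2$, and for deterministic sequential algorithms in dimension $4K+3$. The hard functions are smooth but, as in the known upper bounds, their smoothness constant is unrestricted. We also give a method that matches the bound within a factor 6 on $\alpha$-strongly convex functions, using trajectories of length $0.62/\sqrt\alpha$. For this and all larger lengths, the optimal number of rounds is thereby determined to within five.

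## 1 Introduction

A frictionless particle does not settle at the bottom of a potential, so an optimization method built on its motion must stop it and launch it again. We ask how many launches are needed to solve

$$\min_x\ f(x),$$

where $f$ is convex and we can compute exact solutions of the Hamiltonian flow

$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).\tag{HF}$$

Teel et al. (2019) combined this flow with resets of the velocity to zero. Accelerated rates were then obtained by J.-K. Wang (2024) for quadratics, and by Fu and Wibisono (2025) for convex functions with random integration times. Wang et al. (2026) obtained deterministic acceleration. Their algorithm HFA rests on the following inequality for a weighted average of a trajectory started from rest:

$$f(X^{\rm avg})-f^\star\le \frac23\,\big(f(X_0)-f^\star\big)+\frac{\|X_0-x^\star\|^2}{3T^2}.\tag{1}$$

The factor $2/3$ persists however long the integration time $T$ is. Wang et al. suggest that their analysis might be tightened, and they conjecture that restarting from the best point of the trajectory gives a strictly better rate than other aggregation schemes.

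An algorithm has many further options. It can extrapolate, keep or redirect its velocity, randomize, or run many trajectories at once. Earlier lower bounds concern particular schemes or families of differential equations (see Appendix A), and do not cover these options.

### 1.1 Our contributions

Our main result, Theorem 1, shows that **the factor 2/3 is optimal among all algorithms that access $f$ through exact trajectories of bounded length**. The table gives worst-case gaps after $K$ trajectories of length at most $T$. Here $\Delta$ bounds the initial gap and $R$ the initial distance to a minimizer.

| | HFA | Algorithm 1 below | Lower bound for all algorithms |
|---|---|---|---|
| $\alpha$-strongly convex | $\big(\frac23+\frac2{3\alpha T^2}\big)^K\Delta$ | $6(\frac23)^K\Delta$, if $T\ge\frac{0.62}{\sqrt\alpha}$ | $(\frac23)^K\Delta$ |
| convex | $(\frac89)^K\Delta+\frac{R^2}{3T^2}$ | $(\frac23)^K\Delta+\frac{R^2}{3T^2}$ | $(\frac23)^K\Delta$ |

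In both classes the minimax gap tends to exactly $(2/3)^K\Delta$ as $T\to\infty$. In particular, the conjecture above fails if "rate" means the worst-case contraction factor for long exact trajectories (Corollary 1).

All worst cases here range over arbitrary dimensions and arbitrary finite smoothness constants, which is the setting of the guarantees for HFA. The smoothness constant of our hard function depends on $K$ and $T$, and we do not estimate it.

The construction is a chain of two-dimensional traps, each holding the particle near two thirds of its starting level. The difficulty is that the algorithm controls the traps it has already found, and could use them to draw energy out of the next one. We prevent this by making the earlier coordinates much faster than the later ones. By the Brunn–Minkowski inequality, a fast coordinate of a convex system acts on the others through another *convex* potential. Our trap withstands every such influence.

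## 2 Preliminaries

**Notation.** We work on $\mathbb R^d$ or $\ell^2$, and the initial point is $0$. We write $x^\star$ for a minimizer, $f^\star=f(x^\star)$, $u_+=\max(u,0)$, and $|A|$ for the length or area of a set $A$.

**Assumptions.** Every objective has a Lipschitz gradient, with an arbitrary constant. We use two classes.

- $\mathcal F_\alpha(\Delta)$: $f$ is $\alpha$-strongly convex with $\alpha>0$, and $f(0)-f^\star\le\Delta$.
- $\mathcal F_0(\Delta,R)$: $f$ is convex, $f(0)-f^\star\le\Delta$, and $\|x^\star\|\le R$ for some minimizer.

### 2.1 Hamiltonian dynamics as an oracle

**Definition 1.** A *$(K,T)$-algorithm* works in $K\ge1$ rounds. In each round it submits finitely many initial conditions $(x,y)$. For each of them it receives the solution of (HF) on $[0,T]$, together with $f$ and $\nabla f$ along it. It then outputs a point $\hat x$. Its choices are arbitrary measurable functions of earlier answers and a random seed.

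This includes HFA, every other aggregation rule, and every stopping rule with a time cap $T$. For a class $\mathcal F$ on $\ell^2$, let $\mathcal E(K,T;\mathcal F)$ be the infimum over $(K,T)$-algorithms of $\sup_{f\in\mathcal F}\mathbb E[f(\hat x)-f^\star]$.

Our proofs pass through nonsmooth limits. A *motion* in a convex potential $V:\mathbb R^m\to\mathbb R$ with masses $\mu_i>0$ is a curve $z$ on $[0,T]$ with Lipschitz derivative such that $-(\mu_i\ddot z_i)_i\in\partial V(z)$ almost everywhere. Its energy $V(z)+\frac12\sum_i\mu_i\dot z_i^2$ is constant. Indeed, wherever $V(z(t))$ is differentiable, its derivative equals $\langle v,\dot z\rangle$ for every $v\in\partial V(z)$.

### 2.2 Tools from convexity

Let $\Gamma,\Gamma'\subset\mathbb R^2$ be nonempty compact convex sets, and let $h$ denote support functions. We use two classical inequalities (Schneider, 2014, Theorems 7.1.1 and 7.2.1). The Brunn–Minkowski inequality says that $|(1-\lambda)\Gamma+\lambda\Gamma'|^{1/2}$ is concave in $\lambda\in[0,1]$. Minkowski's inequality says that, if $|\Gamma|>0$ and $\mathbf n$ is the outer unit normal,

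$$\oint_{\partial\Gamma}h_{\Gamma'}(\mathbf n)\,d\ell\ \ge\ 2\sqrt{|\Gamma|\,|\Gamma'|},\qquad\text{with equality for }\Gamma'=\Gamma.\tag{2}$$

For $\gamma>0$, define the smoothed maximum

$$\operatorname{smax}(u_1,\dots,u_m)=\mathbb E\max_i(u_i+\gamma\xi_i),$$

where the $\xi_i$ are independent, with a common smooth even density supported in $[-\frac12,\frac12]$. This function is smooth, convex and nondecreasing, with bounded first and second derivatives. It lies between $\max_iu_i$ and $\max_iu_i+\gamma$, and $\operatorname{smax}(u_1)=u_1$. An argument lying at least $\gamma$ below the maximum can be deleted without changing the value.

## 3 A lower bound for exact Hamiltonian flow

### 3.1 Properties of convex systems with a light coordinate

Let $V:\mathbb R\times\mathbb R^m\to\mathbb R$ be convex, with $V(x,z)\to\infty$ as $|x|\to\infty$ for each $z$. By convexity, this divergence is locally uniform in $z$. On the convex set $D=\{(e,z):e\ge\min_xV(x,z)\}$, define

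$$\Gamma(e,z)=\{(x,p):\tfrac12p^2+V(x,z)\le e\},\qquad S_V(e,z)=|\Gamma(e,z)|=2\int\sqrt{2(e-V(x,z))_+}\,dx.$$

The function $S_V$ is continuous, and increases strictly from $0$ to $\infty$ in $e$. We set $S_V=0$ outside $D$. For $I\ge0$, let $V^I(z)$ be the unique $e$ with $(e,z)\in D$ and $S_V(e,z)=I$. In particular, $V^0=\min_xV(x,\cdot)$.

**Lemma 1.** *The function $\sqrt{S_V}$ is concave on $D$, and $V^I$ is convex with $V^I\ge V^0$. If $V(x,z)\le V(x,z')+c$ for all $x$, then $V^I(z)\le V^I(z')+c$.*

*Proof.* A convex combination of $\Gamma(e,z)$ and $\Gamma(e',z')$ is contained in the set $\Gamma$ at the same combination of $(e,z)$ and $(e',z')$. Brunn–Minkowski therefore gives the concavity. The epigraph of $V^I$ is $\{(e,z)\in D:\sqrt{S_V}\ge\sqrt I\}$, which is convex. The last claim follows from $\Gamma(e,z')\subset\Gamma(e+c,z)$. ∎

The next lemma identifies $V^I$ as the potential felt by $z$ when the mass of $x$ vanishes. For smooth potentials this is the classical adiabatic invariance of the action (Arnold, 1989, §52). We need it for arbitrary convex limits, and prove it in Appendix B.1.

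**Lemma 2.** *Let convex functions $V_j$ converge locally uniformly to $V$. Let $(x_j,z_j)$ be motions in $V_j$, where $x$ has mass $\epsilon_j^2\to0$ and the masses of $z$ are fixed. Suppose that $x_j$, $z_j$, $\epsilon_j\dot x_j$ and $\dot z_j$ are uniformly bounded. Then there is $I\ge0$ such that, along a subsequence, $z_j$ converges in $C^1$ to a motion $z$ in $V^I$, and*

$$\tfrac12(\epsilon_j\dot x_j)^2+V_j(x_j,z_j)\to V^I(z)\quad\text{uniformly on }[0,T].$$

### 3.2 A trap at level 2/3

Fix $K$, $T$, $\alpha>0$ and $0<\theta<\sigma<\frac23$, and put $\beta=\frac23-\sigma$. Since $\sigma^2(1-\sigma)<\frac4{27}$, for large $M$ and all small $\gamma$ we have

$$\Big(\sigma+\frac2M\Big)^2(1-\sigma)<\frac49\Big(\frac13-\gamma\Big),\qquad \gamma<\min\Big\{\frac\beta4,\ \frac{\theta^K(\sigma-\theta)}2\Big\}.\tag{3}$$

For $w=(a,b)\in\mathbb R^2$, define

$$g(w)=\operatorname{smax}\Big(1-a,\ \ \tfrac23-b,\ \ a-1-M(\tfrac23-b)\Big),\qquad q(b)=\gamma\operatorname{smax}\big(0,\ b-\tfrac34\beta\big).$$

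The three affine pieces of $g$ vanish at $\bar w=(1,\frac23)$, and their gradients positively span the plane. Hence, for some $c_M>0$,

$$g(0)=1,\qquad g(\bar w)\le\gamma,\qquad g(w)\ge\tfrac23-b,\qquad g(w)\ge c_M\|w-\bar w\|.\tag{4}$$

The function $q$ is convex and nonnegative. It vanishes for $b\le\beta/2$, and satisfies $q(\beta)>0$ and $q(\frac23)\le\gamma$.

One can picture $g$ as a sloping channel whose width is nearly proportional to its height $H=\frac23-b$. A particle released at $w=0$ slides down one wall and then bounces across the channel. With unit energy, the phase area available to this bouncing is roughly proportional to $H\sqrt{1-H}$, which is largest at $H=\frac23$. Conservation of phase area therefore prevents descent. The next lemma shows that this obstruction survives every convex distortion of the levels.

**Lemma 3.** *Let $\Psi$ be convex and nondecreasing with $\Psi(\sigma)<\Psi(1)=0$. Let $r\ge0$ be convex with $r(0)=0$. Then $W(a,b)=\Psi(g(a,b))+r(b)$ satisfies $S_W(0,\beta)<S_W(0,0)$.*

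*Proof.* Put $\nu=-\Psi(\sigma)/(1-\sigma)>0$. At $b=\beta$, the inequality $W<0$ forces $g<1$, and hence $0<a<2+M\sigma$. Also $g\ge\sigma$ there, so

$$S_W(0,\beta)^2\le8(2+M\sigma)^2\,\nu(1-\sigma).$$

At $b=0$, we have $g\le\frac23+\gamma$ for $\frac13\le a\le\frac13+\frac{2M}3$. Convexity gives $-\Psi(\frac23+\gamma)\ge\nu(\frac13-\gamma)$, so

$$S_W(0,0)^2\ge8(2M/3)^2\,\nu(\tfrac13-\gamma).$$

Now apply (3). ∎

We chain $K+1$ traps. Write $w_l=(a_l,b_l)=(z_{2l-1},z_{2l})$, and for $1\le k\le K+1$ set

$$U_k(z)=\operatorname{smax}\big(g(w_1),\ \theta g(w_2),\ \dots,\ \theta^{k-1}g(w_k)\big)+\sum_{l\le k}q(b_l).$$

**Lemma 4.** *Let $\mu_1,\dots,\mu_{2k}\in(0,1]$, where each $\mu_i$ with $i<2k$ is sufficiently small in terms of $\mu_{i+1},\dots,\mu_{2k}$ and the fixed parameters. Then there is $\eta>0$ such that every motion with these masses in the potential*

$$U_k(z)+\frac\alpha2\sum_{i\le2k}\mu_iz_i^2$$

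*with $\|w_k(0)\|,\|\dot w_k(0)\|\le\eta$ satisfies $b_k<\beta$, and hence $g(w_k)>\sigma$, throughout $[0,T]$.*

The initial positions and velocities of $w_1,\dots,w_{k-1}$ are unrestricted, and so is their energy. The proof, in Appendix B.2, removes these coordinates one at a time with Lemma 2, until their only trace is a convex distortion $\Psi$ as in Lemma 3.

### 3.3 Provable hardness for all algorithms

**Theorem 1.** *Let $K\ge1$, let $T,\alpha,\Delta,R\in(0,\infty)$, and let $\delta\in(0,1)$. For every $(K,T)$-algorithm on $\ell^2$ there is a $C^\infty$ function $f\in\mathcal F_\alpha(\Delta)\cap\mathcal F_0(\Delta,R)$ such that, with probability at least $1-\delta$,*

$$f(\hat x)-f^\star\ \ge\ (1-\delta)\Big(\frac23\Big)^K\Delta.$$

*For deterministic algorithms with one trajectory per round, the same inequality holds on $\mathbb R^d$ for every $d\ge4K+3$. The Lipschitz constant of $\nabla f$ depends only on $K,T,\alpha,\Delta,R,\delta$.*

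*Proof.* The substitution $f\mapsto\Delta f(\cdot/\sqrt\Delta)$ preserves $\alpha$ and time, so we may assume $\Delta=1$.

*The function.* Choose $\mu_{2K+2},\mu_{2K+1},\dots,\mu_1$ in this order, all at most a small number $\bar\mu$, so that Lemma 4 applies for every $k$. Take $\eta$ valid for every $k$, and so small that $\|w\|\le\eta(1+T)$ implies $\|w\|\le\beta/4$ and $|g(w)-1|\le\gamma$. For orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{2K+2}$ to be chosen, put

$$z_i(x)=\frac{\langle x,\mathbf e_i\rangle}{\sqrt{\mu_i}},\qquad f_k(x)=U_k(z(x))+\frac\alpha2\|x\|^2,\qquad f=f_{K+1}.$$

These functions are smooth and $\alpha$-strongly convex, with Lipschitz gradients. We have $f\ge0$ and $f(0)=1$. Evaluating $f$ at the point of the span of the $\mathbf e_i$ where every block equals $\bar w$ gives

$$f^\star\le(K+3)\gamma+\alpha(K+1)\bar\mu.\tag{5}$$

The minimizer lies in this span, and (4) gives $\theta^Kc_M\|w_l(x^\star)-\bar w\|\le1$ for every $l$. Thus $\|x^\star\|\le R$ when $\bar\mu$ is small.

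*One round reveals at most one block.* Let $k\le K$, and suppose that

$$\|w_l(x)\|\le\eta\quad\text{and}\quad\|w_l(y)\|\le\eta\qquad\text{for all }l\ge k.\tag{6}$$

Run (HF) for $f_k$ from $(x,y)$. The coordinates $z_1,\dots,z_{2k}$ follow a motion of the kind in Lemma 4, so $g(w_k)>\sigma$. For $l>k$ we have $\ddot w_l=-\alpha w_l$, so $\|w_l\|\le\eta(1+T)$. Hence $q$ vanishes near $b_l$, and (3) gives

$$\theta^{l-1}g(w_l)\le\theta^k(1+\gamma)<\theta^{k-1}g(w_k)-\gamma.$$

It follows that $f=f_k$ on a neighborhood of the trajectory. By uniqueness of solutions, $f$ and $f_k$ give the same answer to the query $(x,y)$.

*Hiding the blocks.* Simulate the algorithm, answering round $k$ with $f_k$, and regard $\hat x$ as submitted in round $K+1$. The vectors submitted in rounds $1,\dots,k$ depend only on the seed and on $\mathbf e_1,\dots,\mathbf e_{2k-2}$. They are finitely many elements of $\ell^2$, so their coordinates tend to zero almost surely.

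We can therefore choose $\mathbf e_{2k-1},\mathbf e_{2k}$ among the unused standard basis vectors so that, with probability at least $1-\delta/(K+1)$, all these vectors have $\|w_k\|\le\eta$. Do this for $k=1,\dots,K+1$. With probability at least $1-\delta$, every query of every round $k$ satisfies (6), and $\|w_{K+1}(\hat x)\|\le\eta$. On this event the simulation is the true run on $f$, and

$$f(\hat x)\ge\theta^Kg(w_{K+1}(\hat x))\ge\theta^K(1-\gamma).$$

Subtract (5). Taking $\theta$ close to $2/3$, and then $\gamma$ and $\bar\mu$ small, proves the bound.

In the deterministic case, choose $\mathbf e_{2k-1},\mathbf e_{2k}$ orthogonal to the earlier $\mathbf e_i$ and to all vectors submitted so far. At most $2K+1$ vectors are submitted, so $d\ge(2K+1)+(2K+2)$ suffices. ∎

Consider now a scheme that runs (HF) from rest for time $T$ and applies a deterministic aggregation rule to obtain the next iterate. Let $\rho_K(T)^K\Delta$ be its worst gap over $\mathcal F_\alpha(\Delta)$ after $K$ iterations, in a dimension $d\ge4K+3$.

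**Corollary 1.** *Every aggregation rule has $\rho_K(T)\ge2/3$ for all $K$ and $T$. For the weighted average, the uniform average and the best point of the trajectory, $\rho_K(T)\to2/3$ as $T\to\infty$, uniformly in $K$.*

*Proof.* The lower bound is Theorem 1. Wang et al. (2026, Theorem 1 and Appendix E) prove the one-step factor $\frac23+\frac2{3\alpha T^2}$ for the weighted average and the best point, and $\frac23+\frac2{3\sqrt\alpha T}$ for the uniform average. ∎

## 4 From the lower bound to a matching method

The guarantee for HFA reaches the factor $2/3$ only in the limit $T\to\infty$. One change attains it with short trajectories: restart from the average, with velocity aimed at the previous endpoint.

For $\alpha\ge0$ and a duration $\tau>0$ with $\sqrt\alpha\,\tau\le\pi/2$, put

$$s_t=\frac{\sin(\sqrt\alpha(\tau-t))}{\sqrt\alpha},\qquad c_t=\cos(\sqrt\alpha(\tau-t)),$$

with $s_t=\tau-t$ when $\alpha=0$. Then $\dot s=-c$ and $\dot c=\alpha s$, and $2s_tc_t/s_0^2$ is a probability density on $[0,\tau]$.

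> **Algorithm 1: Hamiltonian flow with averaging and aiming**
>
> **Input:** $\alpha\ge0$ and durations $\tau_1,\dots,\tau_K$. Set $x_0=x_0^{\rm end}=0$.
>
> For $k=1,\dots,K$, with $s$ and $c$ defined by $\tau=\tau_k$:
> 1. Solve (HF) for time $\tau_k$ from $X_0=x_{k-1}$ and $Y_0=\frac{c_0}{s_0}(x^{\rm end}_{k-1}-x_{k-1})$.
> 2. Set $x_k=\frac2{s_0^2}\int_0^{\tau_k}s_tc_tX_t\,dt$ and $x_k^{\rm end}=X_{\tau_k}$.
>
> **Return** $x_K$.

### 4.1 Properties of an aimed trajectory

Let $f$ be $\alpha$-strongly convex with $\alpha\ge0$, and put $\varphi(x)=f(x)-f^\star-\frac\alpha2\|x-x^\star\|^2$. This function is convex and has minimum $0$ at $x^\star$.

**Lemma 5.** *Along any solution of (HF), the vector $Z_t=c_t(X_t-x^\star)+s_tY_t$ satisfies*

$$\frac d{dt}\Big(\frac12\|Z_t\|^2+s_t^2\varphi(X_t)\Big)\le-3s_tc_t\,\varphi(X_t),\qquad 0\le t\le\tau.\tag{7}$$

*Consequently, iteration $k$ of Algorithm 1 satisfies*

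$$\varphi(x_k)+\frac{\|x_k^{\rm end}-x^\star\|^2}{3s_0^2}\le\frac23\Big(\varphi(x_{k-1})+\frac{c_0^2\,\|x_{k-1}^{\rm end}-x^\star\|^2}{2s_0^2}\Big).\tag{8}$$

*Proof.* Differentiation gives $\dot Z=-s\nabla\varphi(X)$. The left side of (7) therefore equals $-sc\langle\nabla\varphi(X),X-x^\star\rangle-2sc\,\varphi(X)$, and convexity gives (7). Integrate, apply Jensen's inequality, and divide by $\frac32s_0^2$. Since $Z_0=c_0(x^{\rm end}_{k-1}-x^\star)$ and $Z_\tau=x_k^{\rm end}-x^\star$, this yields (8). ∎

With $\alpha=0$ and $Y_0=0$, integrating (7) recovers (1).

### 4.2 Optimal minimization of $\alpha$-strongly convex $f$

**Theorem 2.** *Let $f\in\mathcal F_\alpha(\Delta)$, and take $\tau_k=\arctan(1/\sqrt2)/\sqrt\alpha<0.62/\sqrt\alpha$ for all $k$. Then Algorithm 1 satisfies*

$$f(x_K)-f^\star\le6\,(2/3)^K\Delta.$$

The proof is in Appendix C. Since $(3/2)^5>6$, Theorems 1 and 2 give the following.

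**Corollary 2.** *Let $0<\varepsilon<\Delta$ and $0.62/\sqrt\alpha\le T<\infty$. The least $K$ with $\mathcal E(K,T;\mathcal F_\alpha(\Delta))\le\varepsilon$ satisfies*

$$\Big\lceil\log_{3/2}\frac\Delta\varepsilon\Big\rceil\le K\le\Big\lceil\log_{3/2}\frac\Delta\varepsilon\Big\rceil+5.$$

Thus longer trajectories, randomization and parallelism together save at most five rounds over Algorithm 1 in the worst case. The leading term of its total integration time is below $1.52\,\alpha^{-1/2}\log(\Delta/\varepsilon)$, compared with $10\,\alpha^{-1/2}\log(\Delta/\varepsilon)$ in Corollary 2 of Wang et al. (2026).

### 4.3 Optimal minimization of convex $f$

**Theorem 3.** *Let $f\in\mathcal F_0(\Delta,R)$. With $\alpha=0$ and $\tau_k=(2/3)^{(K-k)/2}\,T$, Algorithm 1 uses total time less than $5.5\,T$ and satisfies*

$$f(x_K)-f^\star\le(2/3)^K\Delta+\frac{R^2}{3T^2}.$$

*Proof.* Define $\tau_0$ by the same formula. Since $2\tau_k^2=3\tau_{k-1}^2$, inequality (8) contracts $\varphi(x_k)+\|x_k^{\rm end}-x^\star\|^2/(3\tau_k^2)$ by $2/3$ in each iteration. Finally, $(2/3)^K/\tau_0^2=1/T^2$ and $\sum_k\tau_k\le T/(1-\sqrt{2/3})$. ∎

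Since $\mathcal F_\alpha(\Delta)\subset\mathcal F_0(\Delta,\sqrt{2\Delta/\alpha})$, Theorems 1 and 3 determine the minimax gap for long trajectories.

**Corollary 3.** *For every $K\ge1$, and for either $\mathcal F=\mathcal F_\alpha(\Delta)$ or $\mathcal F=\mathcal F_0(\Delta,R)$,*

$$\lim_{T\to\infty}\mathcal E(K,T;\mathcal F)=(2/3)^K\Delta.$$

## 5 Conclusion

When smoothness is unrestricted, the constant $2/3$ in (1) is the best worst-case contraction per round that exact Hamiltonian trajectories allow. An averaging method attains this rate.

Our proof chooses the masses by compactness. It therefore leaves open the best factor at a fixed condition number, where the best point of a trajectory may still have an advantage. It also uses a time cap fixed before the function is chosen, and we do not know whether the bound survives without one. Finally, it relies on conservation of energy, so it does not apply to dissipative discretizations such as the extragradient integrator.

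# Appendix

## A Additional related works

**Lower bounds for dynamics.** The closest result is in Appendix D of Wang et al. (2026). It shows, on a quadratic, that restarting from the endpoint after a fixed short time does not accelerate. Muehlebach and Jordan (2020) bound the convergence rates of a class of gradient-based differential equations.

Aujol et al. (2022) and Pasechnyuk-Vilensky and Takáč (2026) determine sharp decay rates of the heavy-ball flow. Their extremal functions are nearly conical, as ours are, and the latter work also takes the worst case over all smoothness constants. These results bound progress per unit of time for specified dynamics. Theorem 1 bounds progress per round for arbitrary algorithms. A sampling counterpart of (1) is developed by Mitra et al. (2026).

**Sources of the techniques.** Chains of hidden coordinates go back to Nemirovski and Yudin (1983); see also Carmon et al. (2020). Local smoothing of a maximum is used by Guzmán and Nemirovski (2015). Woodworth and Srebro (2016) use flat regions to defeat randomization.

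The ratio $2/3$ is the time average given by the virial theorem for a potential homogeneous of degree one. Our trap is a soft version of the wedge billiard of Lehtihet and Miller (1986). Effective potentials produced by fast oscillations are studied by Bornemann (1998). The quantity in (7) is modeled on the Lyapunov functions of Su et al. (2016) and Aujol et al. (2022).

## B Extended discussion of Section 3

### B.1 Proof of Lemma 2

Let $\mathsf M$ be the diagonal mass matrix of $z$, and put $p_j=\epsilon_j\dot x_j$. Then

$$\epsilon_j\dot p_j=-u_j,\qquad \mathsf M\ddot z_j=-v_j,\qquad(u_j,v_j)\in\partial V_j(x_j,z_j).$$

The $V_j$ are uniformly Lipschitz on bounded sets, so $u_j$ and $v_j$ are bounded. Along a subsequence, $z_j\to z$ in $C^1$ and $v_j\to v=-\mathsf M\ddot z$ weakly in $L^2$. By conservation of energy, we may also assume that $e_j=\frac12p_j^2+V_j(x_j,z_j)$ converges uniformly to a Lipschitz function $e$. It satisfies $(e,z)\in D$ and

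$$\dot e=\langle v,\dot z\rangle\quad\text{almost everywhere}.\tag{9}$$

Write $\rho=\sqrt{S_V}$ and $O=\{t:e(t)>V^0(z(t))\}$.

**Step 1: the fast motion.** Fix $t\in O$ with $t<T$, and an integer $N\ge1$. In this step $e,z,\rho,\Gamma$ denote values at time $t$.

The curves $\tau\mapsto(x_j,p_j)(t+\epsilon_j\tau)$ are uniformly Lipschitz on $[0,N]$. Every subsequence therefore has a further subsequence along which they converge uniformly to some $(x,p)$, while $(u_j,v_j)(t+\epsilon_j\,\cdot)$ converges weakly to some $(u,\tilde v)$. Passing to the limit in the integrated equations and subgradient inequalities gives, for almost every $\tau$,

$$\frac{dx}{d\tau}=p,\qquad\frac{dp}{d\tau}=-u,\qquad(u,\tilde v)\in\partial V(x,z),\qquad\tfrac12p^2+V(x,z)=e.$$

Since $e>V^0(z)$, near each end of the interval $\{V(\cdot,z)\le e\}$ the force $-u$ points inward and is bounded away from zero. So $p$ changes sign there without pausing. Hence $(x,p)$ travels around $\partial\Gamma$ with the finite period

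$$\Pi=2\int_{V(x,z)<e}\frac{dx}{\sqrt{2(e-V(x,z))}}.$$

Fix $(e',z')\in D$, with associated set $\Gamma'$ and value $\rho'$. For $(x',p')\in\Gamma'$, convexity gives

$$e'\ge e+u(x'-x)+p(p'-p)+\langle\tilde v,z'-z\rangle.$$

The vector $(u,p)$ is an outer normal to $\Gamma$ at $(x,p)$. Maximizing over $\Gamma'$ thus yields

$$e'-e-\langle\tilde v,z'-z\rangle\ge h_{\Gamma'}(u,p)-h_\Gamma(u,p).$$

The length of $(u,p)$ equals the speed of the curve. By (2), the integral of the right side over one period is at least $2\rho(\rho'-\rho)$.

Let $v_j^N(t)=\frac1N\int_0^Nv_j(t+\epsilon_j\tau)\,d\tau$, with $v_j$ extended by zero. Splitting $[0,N]$ into whole periods and a remainder, we obtain

$$\limsup_j\ \langle v_j^N(t),z'-z\rangle\le e'-e-\frac{2\rho(\rho'-\rho)}\Pi+\frac CN,$$

where $C$ may depend on $t,e',z'$ but not on $N$.

**Step 2: the area is constant.** For fixed $N$, the functions $v_j^N$ also converge weakly to $v$. By Fatou's lemma, the weak limit of uniformly bounded scalar functions is almost everywhere at most their pointwise upper limit. Apply this for all $N$ and for a countable dense set of points $(e',z')$, and then use continuity of $\rho$. For almost every $t\in O$ and all $(e',z')\in D$, we get

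$$\rho(e',z')-\rho(e,z)\le\frac{\Pi}{2\rho(e,z)}\big(e'-e-\langle v,z'-z\rangle\big).\tag{10}$$

Insert $(e',z')=(e,z)(t+h)$. By (9), the right side is $o(|h|)$ for both signs of $h$.

The function $t\mapsto\rho(e(t),z(t))$ is locally Lipschitz on $O$, because $\rho$ is concave. Its derivative therefore vanishes almost everywhere on $O$. It is also continuous on $[0,T]$, positive on $O$, and zero elsewhere. Hence it equals a constant $\sqrt I$, which means that $e=V^I(z)$.

**Step 3: the limit is a motion.** If $I>0$, taking $e'=V^I(z')$ in (10) shows that $v\in\partial V^I(z)$ almost everywhere.

If $I=0$, then $e=V^0(z)$, so $p_j\to0$ and $V_j(x_j,z_j)\to e$ uniformly. For fixed $x'$,

$$u_j(x'-x_j)=-\epsilon_j\frac d{dt}\big[p_j(x'-x_j)\big]-p_j^2\longrightarrow0$$

in the sense of distributions. The subgradient inequality for $V_j$ then gives $V(x',z')\ge V^0(z)+\langle v,z'-z\rangle$ almost everywhere. Using a countable dense set of points $(x',z')$, we conclude that $v\in\partial V^0(z)$. ∎

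### B.2 Proof of Lemma 4

Put $n=2k-2$ and $w=(a,b)=w_k$. For $0\le i\le n$, let $\mathcal C_i$ be the class of functions $\Phi(\zeta,u)$, with $\zeta=(z_{i+1},\dots,z_n)$ and $u\in\mathbb R$, that are convex, $\Lambda$-Lipschitz, nondecreasing in $u$, and satisfy

$$\Phi(\zeta,u)\ge\|\zeta\|/\Lambda-\Lambda.$$

By (4), we can fix $\Lambda$, independently of the masses, so that $\mathcal C_0$ contains

$$\Phi_0(\zeta,u)=\operatorname{smax}\big(g(w_1),\dots,\theta^{k-2}g(w_{k-1}),\ \theta^{k-1}u_+\big)+\sum_{l<k}q(b_l).$$

By Lemma 1, eliminating $z_{i+1}$ maps $\Phi\in\mathcal C_i$ to $\Phi^I\in\mathcal C_{i+1}$, for every $I\ge0$.

To $\Phi\in\mathcal C_i$ we associate the convex potential

$$V_\Phi=\Phi(\zeta,g(w))+q(b)+\frac\alpha2\sum_{l=i+1}^{2k}\mu_lz_l^2.$$

An *escape* for $\Phi$ is a motion in $V_\Phi$, with masses $\mu_{i+1},\dots,\mu_{2k}$, such that $\|w(0)\|,\|\dot w(0)\|\le\eta$ and $\max_{[0,T]}b\ge\beta$. We must show that $\Phi_0$ has no escape.

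**Step 1: the trap alone.** *Given $\mu_{2k}$, there is $0<\eta\le\beta/(4+4T)$ such that, whenever $\mu_{2k-1}\le\eta$, no member of $\mathcal C_n$ has an escape.*

Otherwise there are functions $\Psi_j\in\mathcal C_n$ and escapes for which the initial data and the mass of $a$ tend to zero. Subtract constants so that $\Psi_j(1)=0$. The energies $E_j$ then tend to zero. Along a subsequence, $\Psi_j$ converges locally uniformly to a convex nondecreasing function $\Psi$.

At a time when $b=\beta$, we have $\Psi_j(\sigma)+q(\beta)\le E_j$. Hence $\Psi(\sigma)<0=\Psi(1)$. By convexity, $\Psi(2)>0$ and $\Psi(u)\to\infty$ as $u\to\infty$. For large $j$, conservation of energy therefore keeps $g(w)\le2$ and bounds the kinetic energy by $E_j+\Lambda$.

Lemma 2 now applies with the limit potential

$$W(a,b)=\Psi(g(a,b))+q(b)+\tfrac\alpha2\mu_{2k}b^2.$$

It gives a motion in some $W^I$ that starts from rest at $b=0$, has $W^I(0)=0$, and reaches $\beta$. Conservation of energy gives $W^I(\beta)\le0$. Thus $S_W(0,\beta)\ge I=S_W(0,0)$, contradicting Lemma 3.

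This proves the lemma for $k=1$. From now on let $k\ge2$, and fix $\eta$ and $\mu_{2k-1}\le\eta$.

**Step 2: large energies.** *There is $E_0$ such that $\Phi_0$ has no escape of energy above $E_0$, for any $\mu_1,\dots,\mu_n\in(0,1]$.*

In this step, $C$ denotes a sufficiently large constant that is independent of $\mu_1,\dots,\mu_n$ and of the motion. Take an escape of energy $E$. Let $t_1$ be the first time at which $\|w\|=\beta/2$, and put

$$J=\{t\le t_1:\ \partial_u\Phi_0(\zeta,g(w))\ne0\}.$$

On $[0,t_1]$ we have $q'(b)=0$. So $\ddot w+\alpha w$ is bounded there and vanishes outside $J$. Variation of constants gives $\|\dot w\|\le C$ and $\beta/2\le\eta(1+T)+C|J|$. Hence

$$|J|\ge\frac\beta{4C}.\tag{11}$$

For $t\in J$, every argument of the smoothed maximum in $\Phi_0$ is at most $g(w)+\gamma$. By (4), all $|z_i(t)|\le C$, so the potential energy is bounded. Therefore some $i\le n$ has $\frac12\mu_i\dot z_i(t)^2\ge(E-C)/n$.

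Fix $B>C$, and let $P$ be the component containing $t$ of $\{t'\in[0,t_1]:|z_i(t')|\le B\}$. On $P$ the force on $z_i$ is at most $C+\alpha B$. While $z_i$ moves monotonically there, its kinetic energy changes by at most $2B(C+\alpha B)$.

Suppose $E$ is large in terms of $B$. Then $\nu=|\dot z_i(t)|\ge B$, because $\mu_i\le1$. Moreover, $z_i$ is monotone on all of $P$, with speed in $[\nu/2,2\nu]$. The part of $P$ on which $|z_i|\le C$ thus has length at most $4C/\nu$.

If $P$ contains neither $0$ nor $t_1$, then $z_i$ crosses all of $[-B,B]$. In that case $|P|\ge B/\nu$, and the length above is at most $4C|P|/B$. Otherwise it is at most $4C/B$. These parts cover $J$. Summing over components and over $i$ gives

$$|J|\le\frac{4Cn(T+2)}B.$$

For large $B$ this contradicts (11).

**Step 3: bounded energies.** We show by downward induction on $i$ that *no member of $\mathcal C_i$ has an escape of energy at most $E_0$.* Step 1 is the case $i=n$. Assume the statement for $i+1$, with $\mu_{i+2},\dots,\mu_{2k}$ fixed. We claim it holds for $i$ whenever $\mu_{i+1}$ is sufficiently small.

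If not, there are functions $\Phi^{(j)}\in\mathcal C_i$ and escapes of energy at most $E_0$, with the mass of $z_{i+1}$ tending to zero. The lower bound in the definition of $\mathcal C_i$ bounds $\zeta$ and all kinetic energies, and hence also $w$. Along these motions $-\Lambda\le\Phi^{(j)}\le E_0$. By Arzelà–Ascoli, a subsequence of $\Phi^{(j)}$ converges locally uniformly to some $\Phi\in\mathcal C_i$. The potentials converge to

$$\Phi(\zeta,g(w))+q(b)+\frac\alpha2\sum_{l=i+2}^{2k}\mu_lz_l^2.$$

Elimination of $z_{i+1}$ is performed with the other coordinates held fixed, so it turns this potential into $V_{\Phi^I}$. Lemma 2 thus gives a limiting motion in $V_{\Phi^I}$ with energy at most $E_0$. Since the convergence is in $C^1$, this motion is an escape. As $\Phi^I\in\mathcal C_{i+1}$, this contradicts the induction hypothesis.

The case $i=0$, together with Step 2, shows that $\Phi_0$ has no escape. ∎

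## C Extended discussion of Section 4

**Proof of Theorem 2.** The chosen duration gives $c_0^2=\frac23$ and $s_0^2=\frac1{3\alpha}$. Put

$$\mathcal L_k=\varphi(x_k)+\alpha\|x_k^{\rm end}-x^\star\|^2.$$

Inequality (8) reads $\mathcal L_k\le\frac23\mathcal L_{k-1}$. Also $\mathcal L_0=f(0)-f^\star+\frac\alpha2\|x^\star\|^2\le2\Delta$. Thus $\mathcal L_k\le2\Delta(2/3)^k$.

We next show by induction that $\|x_k-x^\star\|\le r_k$, where $r_k^2=8\Delta(2/3)^k/\alpha$. Strong convexity gives the case $k=0$. In iteration $k$, inequality (7) gives

$$\|Z_t\|^2\le2s_0^2\mathcal L_{k-1}\le r_{k-1}^2/6.$$

For $t<\tau$ we have

$$\frac d{dt}\frac{X_t-x^\star}{s_t}=\frac{Z_t}{s_t^2},\qquad\frac d{dt}\frac{c_t}{s_t}=\frac1{s_t^2}.$$

Integrating, and using $c_0/\sqrt6=\frac13$, we obtain

$$\|X_t-x^\star\|\le r_{k-1}\Big[\frac{s_t}{s_0}+\frac1{\sqrt6}\Big(c_t-\frac{c_0s_t}{s_0}\Big)\Big]=r_{k-1}\Big[\frac{2s_t}{3s_0}+\frac{c_t}{\sqrt6}\Big].$$

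Under the density $2s_tc_t/s_0^2$, the mean of $s_t/s_0$ is $\frac23$ and the mean of $c_t$ is $2(1-c_0^3)$. Therefore

$$\|x_k-x^\star\|\le r_{k-1}\Big[\frac49+\frac2{\sqrt6}-\frac49\Big]=\sqrt{\frac23}\;r_{k-1}=r_k.$$

Finally,

$$f(x_K)-f^\star=\varphi(x_K)+\frac\alpha2\|x_K-x^\star\|^2\le(2+4)\Big(\frac23\Big)^K\Delta.\qquad∎$$
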